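# Reachability, barriers and ergodicity breaking in asynchronous sparse threshold networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random Boolean threshold networks of $N$ genes with couplings $\pm1$, balanced integer thresholds and large but fixed mean degree $d$, in which a fraction $\rho<1$ of the inputs is bidirectional. We prove that the noiseless asynchronous dynamics can be steered almost at will. After one pulse on any prescribed fraction $d^{-1/4+o(1)}$ of the genes, a suitable choice of update times and tie-breaks leads from any state to any state with a positive fraction of stable genes, up to $2d^{-3}N$ errors. For $0<\rho<1$ we construct exponentially many noise-robust attractors and show that the exponent $1/4$ is sharp for them. The barrier from one to another is $d^{1/4+o(1)}N$ and, up to $N/d$, does not depend on the destination. If in addition genes skip updates with some positive probability, then at sufficiently large inverse temperature $\beta$ the mixing time is $\exp(\beta Nd^{1/4+o(1)})$ and the non-equilibrium steady state is frozen. For small $\rho$, a random initial state nevertheless stays active for an exponentially long time, so the limits of large size and long time do not commute.

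## 1. Introduction

Since the work of Kauffman [1], cell types have been modelled as attractors of sparse Boolean networks. Such a model should have many attractors that withstand noise, and it should explain how a cell can pass from one to another.

Hurry, Mozeika and Annibale [2] studied networks with partially bidirectional links by simulation and by the dynamical cavity method. They found multiple attractors only in the presence of bidirectional links. They asked how the network moves between its attractors, how many there are, and whether ergodicity is broken at low temperature. Since there is no detailed balance, they expected the last question to require new dynamical methods. We answer these questions for the linear threshold model with balanced thresholds and large degree. Most of our results require some asynchrony, whereas the dynamics in [2] is synchronous.

Earlier theory of asymmetric networks mostly takes $N\to\infty$ at fixed time. In that limit there is no spin-glass phase on fully asymmetric sparse graphs [3]. In fully connected models, mean-field theory and simulations indicate that any asymmetry destroys freezing at positive temperature, although zero-temperature trajectories can reach fixed points after exponentially long times [4]. The mean number of fixed points is exponentially large for partially symmetric dense couplings [5], and is generically of order one in sparse networks with one-way links [6].

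For symmetric couplings, states in which almost all fields exceed a positive margin were constructed in [7, 8]. They were used to prove slow mixing in [9, 10], by arguments that rely on the Gibbs measure. We borrow this notion of a gapped state. Control of Boolean networks has usually been studied by pinning selected nodes of a given network [11]. The closest precedent we know for our reachability theorem concerns XOR networks [12], where one subnetwork is kept unstable while the target is written on the rest. In an XOR network any single input can switch a gene. Here a typical gene needs about $\sqrt d$ inputs to act together.

Our main observation is that a gene with zero field, feeding another through a one-way link, is a reversible switch that costs nothing to operate. A small density of such switches controls the genes with weak fields. These control genes with stronger fields, and so on through almost the whole network. Thus one-way links make the attractors accessible, while bidirectional links make them stable.

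Section 2 defines the model and states the results. Section 3 gives estimates on local fields, and Section 4 proves the reachability theorem. Section 5 treats attractors and barriers, and Section 6 the steady state. The construction of gapped states is left to the appendices.

## 2. Model definitions and results

The couplings are $J=S+A$, with zero diagonal. The matrix $S$ is symmetric, and $S_{ij}$ equals each of $\pm1$ with probability $\rho d/2N$. Each entry of $A$ equals each of $\pm1$ with probability $(1-\rho)d/2N$. The entries are otherwise zero, and are independent apart from the symmetry of $S$.

Gene $i$ has state $s_i\in\{0,1\}$, and we write $\sigma_i=2s_i-1$. Its input and its local field are
$$e_i=\sum_jJ_{ij}s_j+\vartheta_i,\qquad h_i=e_i-\omega_is_i .$$
The self-inhibitions $\omega_i\in\{0,1\}$ and the integer thresholds $\vartheta_i$ may depend on $J$ in any way, subject to the balance condition $|2\vartheta_i+\sum_jJ_{ij}-\omega_i|\le1$. Hence
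$$|2e_i-(J\sigma)_i|\le2,\qquad |2h_i-(J\sigma)_i|\le 2. \tag{1}$$

The *margin* of gene $i$ is $m_i=\sigma_ih_i\le\sigma_ie_i$. The gene is *stable* if $m_i\ge1$, which implies $\sigma_i(J\sigma)_i\ge1$, and *unstable* otherwise.

At each step, every gene is independently refreshed with probability $\alpha\in(0,1]$ by the Glauber rule. It therefore flips with probability $\alpha/(1+e^{\beta m_i})$. The case $\alpha=1$ is synchronous dynamics. The chain has a unique steady state $\pi$, and we write $t_{\rm mix}$ for its worst-case total variation mixing time.

A *move* flips any set of genes simultaneously. Flips of stable genes are *forced*, and the *cost* of the move is the sum of their margins. A move of cost zero is *free*. Free moves are those that the zero-temperature dynamics can make, by choosing which genes to refresh and how to break ties. For $\alpha<1$,
$$\mathrm P(\sigma\to\sigma')\ge q_\alpha^{\,N}e^{-\beta\,\mathrm{cost}},\qquad q_\alpha=\min(\alpha/2,1-\alpha). \tag{2}$$
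As in Freidlin–Wentzell theory [13], the *barrier* $V(x,y)$ is the least total cost of a sequence of moves from $x$ to $y$. Distances between states are Hamming distances.

Throughout,
$$\ell=\log d,\qquad \varepsilon=d^{-1/4}\ell^{4},\qquad \delta=d^{-1/4}\ell^{-2}.$$
A *typical* network has a property if its probability tends to one as $N\to\infty$ with the other parameters fixed. Positive constants $c,C$ do not depend on $d$, $\beta$ or $N$. The constant $c_*>0$ may depend on every parameter except $N$.

**Theorem 1 (reachability).** *Let $0\le\rho<1$, $\kappa>0$ and $d\ge d_0(\rho,\kappa)$. There is a $T$, independent of $N$, such that the following holds in a typical network. Let $x$ be any state, $U$ any set of $\lceil\varepsilon N\rceil$ genes, and $y$ any state with at least $\kappa N$ stable genes. Then there is a state equal to $x$ outside $U$ from which at most $T$ free moves lead to within $2d^{-3}N$ of $y$.*

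If $x$ has at least $\varepsilon N$ unstable genes, we may choose $U$ among them, and no forcing is needed.

Call $y$ *$\gamma$-gapped* if $y_i(Jy)_i\ge\gamma\sqrt d$ for all but $d^{-0.9}N$ genes.

**Theorem 2 (attractors and barriers).** *Let $0<\rho<1$ and $0<\Sigma<\rho/(\pi(1+\rho))$. There are $\gamma,b,B>0$ such that, for $d\ge d_0(\rho,\Sigma)$, a typical network has the following properties.*

*(a) There are at least $e^{\Sigma N}$ $\gamma$-gapped states at mutual distances greater than $2bN$. If $0<\alpha\le1$ and $\beta\ge B/\sqrt d$, the chain started within $bN$ of one of them stays within $bN$ of it for $e^{c_*N}$ steps, with probability at least $1-e^{-c_*N}$.*

*(b) A sequence of moves of any length that starts at a $\gamma$-gapped state, and contains at most $\delta N$ forced flips, stays within $3\delta N$ of that state.*

*(c) For each $\gamma$-gapped $y$ there is a number $D(y)\in[d^{1/4}\ell^{-3}N,\ d^{1/4}\ell^{5}N]$ such that*
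$$D(y)\le V(y,y')\le D(y)+N/d$$
*for every $y'$ that has at least $N/2$ stable genes and lies at distance at least $2\varepsilon N$ from $y$. This includes any two of the states in (a).*

**Theorem 3 (low temperature).** *Let $0<\rho<1$, $d\ge d_0(\rho)$, $0<\alpha\le1$ and $\beta\ge\beta_0(\rho,d,\alpha)$. In a typical network:*

*(a) If $\alpha<1$, then $d^{1/4}\ell^{-3}\le(\beta N)^{-1}\log t_{\rm mix}\le d^{1/4}\ell^5$. If $\alpha=1$, this quantity is at least $c\sqrt d$.*

*(b) If $\alpha<1$, the stationary chain stays within $10\varepsilon N$ of its initial state for $e^{c_*N}$ steps, with probability at least $1-e^{-c_*N}$.*

For example, let $\omega_i$ be the parity of $\sum_jJ_{ij}$. Then the dynamics is invariant under $\sigma\to-\sigma$, so every gene has activation probability $1/2$ in the steady state. By (b), most genes nevertheless have time averages close to $0$ or $1$ over exponentially long times.

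**Theorem 4 (weak bidirectionality).** *For $0<\alpha<1$ there are $\rho_0,f_0>0$ with the following property. Let $0\le\rho\le\rho_0$, $d\ge d_0(\rho,\alpha)$ and $\beta>0$. In a typical network, the chain started from a uniformly random state flips at least $f_0N/2$ genes in each of its first $e^{c_*N}$ steps, with probability at least $1-e^{-c_*N}$. For $\rho=0$ the same holds for the stationary chain.*

## 3. Local fields in a typical network

From now on $d$ is large. Let $\bar A=|A|$ and $\bar J=|S|+|A|$, entrywise. Write $n_i(L)=(\bar J\mathbf 1_L)_i$ for the number of links into $i$ from a set $L$, and $v_L$ for the vector $v$ set to zero outside $L$. Put $\ell_b=\log(e/b)$ and $R=\lceil6\log_2d\rceil$.

**Lemma 1.** *A typical network has the following properties.*

*(i) Let $M$ be one of $J$, $A$, $\bar J-\mathbb E\bar J$, $\bar A-\mathbb E\bar A$ or their transposes, and let $d^{-9}\le a\le b\le1$. If $v\in[-1,1]^N$ has at most $bN$ non-zero entries and $|I|\le aN$, then*
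$$\sum_{i\in I}|(Mv)_i|\le C_0Nb\big(\sqrt{da\ell_b}+\ell_b\big). \tag{3}$$
*The same holds for $S$, with $\rho d$ in place of $d$ on the right.*

*(ii) There is a $\Delta$, independent of $N$, such that all but $d^{-10}N$ genes are* regular*. This means that their in-degree lies in $[d/2,2d]$, and that their ball of radius $2R+2$ in the undirected multigraph of links is a tree with at most $\Delta$ vertices. Any $bN$ genes meet at most $(3db+d^{-10})N$ links, and the squared degrees sum to $O(N)$.*

*(iii) If $\rho<1$, $\kappa>0$ and $d\ge d_0(\rho,\kappa)$, then for some $\gamma_1=\gamma_1(\rho,\kappa)>0$ every state has at most $\kappa N/2$ genes with $|(J\sigma)_i|\le\gamma_1\sqrt d$.*

*Proof.* (i) By convexity it suffices to bound $u^{\mathsf T}Mv$ for $u,v\in\{0,\pm1\}^N$ with supports of sizes at most $aN$ and $bN$. There are at most $e^{Cb\ell_bN}$ such pairs. Each form is a sum of independent centred variables bounded by $2$, with total variance at most $2dabN$. Apply Bernstein's inequality and a union bound, with $a$ and $b$ rounded up to powers of two.

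(ii) This follows from local convergence to a Poisson tree, the law of large numbers and Poisson tail bounds.

(iii) Given $S$ and $\sigma$, the entries of $J\sigma$ are independent, and each takes any given value with probability at most $C/\sqrt d$. The failure probability is at most $4^N(C\gamma_1)^{\kappa N/2}$. ∎

By (3), at most $aN$ entries of $Mv$ have modulus at least
$$2C_0b\big(\sqrt{d\ell_b/a}+\ell_b/a\big). \tag{4}$$
Let $\tau(b)$ be this quantity at $a=b/100$. It is of order $\sqrt{db\ell_b}+\ell_b$.

Flipping a set $F$ in a state $x$ changes $e_i$ by $-(Jx_F)_i$. For $b\ge d^{-8}$ we therefore have:

> **(P)** Flipping at most $bN$ genes changes all but $bN/100$ of the fields $h_i$ by less than $\tau(b)+1$.

## 4. Steering the noiseless dynamics

Put $\lambda=\ell^2/d$ and $\eta=d^{-3}$. Call a state *$\lambda$-fluid* if
$$\#\{i:|e_i|\le k\}\ge\lambda(k+1)N\qquad\text{for all integers }0\le k\le\sqrt d .$$
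In this section, "bounded" means bounded independently of $N$ and of the states involved.

### 4.1. Control by genes with zero input

**Lemma 2.** *In a $\lambda$-fluid state $\sigma$ there are at least $(1-2d^{-4})N$ regular genes with the following property. Any collection of them at mutual graph distances greater than $2R+1$ can be flipped by a bounded number of free moves, after which all other genes are as in $\sigma$.*

*Proof.* Let $L_0=\{i:e_i(\sigma)=0\}$. Take $M=A$ for $k=1$ and $M=J$ for $k\ge2$, and define
$$L_k=\Big\{i:\ (\bar M\mathbf 1_{L_{k-1}})_i\ \ge\ \big|2e_i(\sigma)-(M\sigma_{L_{k-1}})_i\big|+2\Big\}. \tag{5}$$
Thus the links from $L_{k-1}$ can outweigh the rest of the input to $i$.

*The sets $L_k$ grow.* Suppose $|L_{k-1}|=bN$ with $b\ge\lambda$. Then $\tau(b)\le Cdb/\sqrt\ell$. Apply (4) to $M\sigma_{L_{k-1}}$ and to the centred link counts. Apart from $bN/50$ exceptions, every gene with $|e_i|\le(1-\rho)db/4$ belongs to $L_k$.

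If $b<\lambda\sqrt d/2$, fluidity gives
$$|L_k|/N\ge\min\big((1-\rho)\ell^2b/4,\ \lambda\sqrt d\big)-b/50\ge\min\big(2b,\ \lambda\sqrt d/2\big).$$
If $b\ge\lambda\sqrt d/2$, then $db\ge\ell^2\sqrt d/2$. By (1) and (4), all but $N/100$ genes have $|e_i|\le C\sqrt d$, so $|L_k|\ge0.97N$.

Finally, suppose $k\ge2$ and $|L_{k-1}^c|\le b'N$ with $d^{-4}\le b'\le0.03$. All but $b'N/100$ genes have at most $0.04d$ inputs from $L_{k-1}^c$, and the regular ones among them satisfy (5). Hence $|L_k^c|\le b'N/50$. These three estimates give $|L_R^c|\le d^{-4}N$.

*Regular genes of $L_R$ can be flipped.* Take such a gene as a root, at level $R$. The children of a vertex at level $k\ge1$ are the inputs counted in (5), except its own parent. They have level $k-1$. This defines a subtree of the ball around the root.

We claim that a vertex $v$ can be set to either value $\xi\in\{\pm1\}$ by free moves, whatever the state of its parent, with its descendants starting and finishing as in $\sigma$.

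A vertex at level $0$ feeds its parent through a one-way link, and its other neighbours never move. Its input therefore stays zero, and it can always be flipped freely.

At a higher level, first set the children one after another, by induction, so that each contributes $\xi$ to $(J\sigma)_v$. The parent can lower $2\xi e_v$ by at most $2$ from the value accounted for in (5). So $\xi e_v\ge0$, and $v$ can be set to $\xi$ freely. Then restore the children, again by induction. This proves the claim.

The procedure has bounded length. Procedures whose roots are more than $2R+1$ apart do not interact, so they can run in parallel. ∎

**Lemma 3.** *Let $w^0,\dots,w^n$ be a bounded number of $2\lambda$-fluid states, with consecutive distances at most $2\eta N$. Then a bounded number of free moves leads from $w^0$ to within $\eta N$ of $w^n$.*

*Proof.* By Lemma 1(ii), changing $3\eta N$ genes alters at most $10d^{-2}N\le\lambda N$ inputs. So every state within $3\eta N$ of $w^k$ is $\lambda$-fluid.

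Suppose its distance from $w^k$ exceeds $\eta N$. Then at least $\eta N/2$ of the disagreeing genes are covered by Lemma 2. We can greedily choose $\eta N/2\Delta$ of them that are far enough apart, and correct those. After at most $5\Delta$ rounds the state is within $\eta N$ of $w^k$, hence within $3\eta N$ of $w^{k+1}$. ∎

### 4.2. Creating a fluid state

The state $x$ may have no small fields at all. We create some by a pulse on $U$ aimed at roughly $\varepsilon^2N$ genes.

**Lemma 4.** *Let $x$ be a state and $|U|=\lceil\varepsilon N\rceil$. There is a vector $\mu$, equal to $x$ outside $U$ and with entries in $[-\frac12,\frac12]$ on $U$, with the following property. For each $0<t\le2\sqrt d$, at least $t\ell^3N/d$ regular genes satisfy*
$$|(J\mu)_i|\le t,\qquad \varepsilon d/2\le n_i(U)\le2\varepsilon d .$$

*Proof.* Put $g=Jx_{U^c}$. Let $G$ be the set of regular genes with $|g_i|\le C_1\sqrt d$ and $\varepsilon d/2\le n_i(U)\le2\varepsilon d$. By (4), $|G|\ge N/2$ for a suitable $C_1$. Again by (4), all but $CN/d$ genes have at least $d/4$ links into $G$.

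Choose signs $u_i$ with $u_ig_i\le0$. Form a set $Q$ by keeping each gene of $G$ independently with probability $\nu=\varepsilon^2/\ell$, and put $X_j=\sum_{i\in Q}u_iJ_{ij}$.

For at least half the genes $j\in U$, the variable $X_j$ is a sum of independent bounded terms with variance at least $\nu d/5\ge1$. Comparing second and fourth moments gives $\mathbb E|X_j|\ge c\sqrt{\nu d}$. By the Efron–Stein inequality and Lemma 1(ii), $\sum_{j\in U}|X_j|$ has variance $O(N)$.

Let $z_j=\operatorname{sgn}X_j$ on $U$, and $z_j=0$ elsewhere. We can therefore fix $Q$ with $|Q|\le2\nu N$ and
$$\sum_{i\in Q}u_i(Jz)_i=\sum_{j\in U}|X_j|\ge c\varepsilon N\sqrt{\nu d}=c\nu N\sqrt{d\ell}. \tag{6}$$

The terms smaller than $2C_1\sqrt d$ contribute at most $4C_1\nu N\sqrt d$, which is less than half the right side. Let $a=c_1\nu/\ell$ with $c_1$ small. By (3), any $aN$ terms also contribute less than half. So more than $aN$ genes of $Q$ have $u_i(Jz)_i\ge2C_1\sqrt d$. By (4), at most $aN/2$ genes have $|(Jz)_i|>\ell^2\sqrt d$. This leaves a set $K\subset G$ with $|K|\ge\varepsilon^2N/\ell^3$ on which
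$$2C_1\sqrt d\le u_i(Jz)_i\le\ell^2\sqrt d .$$

For $i\in K$, the function $\theta\mapsto g_i+\theta(Jz)_i$ vanishes at some $\theta_i\in[0,\frac12]$. Bisect this interval repeatedly, always keeping a closed half that contains at least half of the remaining $\theta_i$. The intervals shrink to a point $\theta_*$. For every $r\le\frac12$, at least $r|K|$ of the $\theta_i$ lie within $r$ of $\theta_*$.

Set $\mu=x_{U^c}+\theta_*z$. The number of genes of $K$ with $|(J\mu)_i|\le t$ is at least $t|K|/(\ell^2\sqrt d)\ge t\ell^3N/d$. ∎

### 4.3. Proof of Theorem 1

By Lemma 1(iii), at least $\kappa N/2$ genes have $y_i(Jy)_i>\gamma_1\sqrt d$. Fix a constant $b_0\le\kappa/2$ so small that $\tau(b)\le\gamma_1\sqrt d/4$ for $\eta\le b\le2b_0$. Let $Y$ consist of $\lfloor b_0N\rfloor$ of these genes. We will write them last.

*A path of random states.* Take $\mu$ from Lemma 4. Consider the mean vectors $(1-\varphi)\mu$ as $\varphi$ goes from $0$ to $1$, followed by $\psi\,y_{Y^c}$ as $\psi$ goes from $0$ to $1$. Use a bounded number of steps of size at most $\eta$.

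For each mean vector, sample a state with independent entries. Couple these states by using one uniform variable per gene throughout. With probability tending to one, consecutive states are within $2\eta N$. The first equals $x$ outside $U$, and the last equals $y$ outside $Y$.

*The states are fluid.* We use the following local limit theorem [14]. If $X$ is a sum of independent Bernoulli variables with variance $v$, and $\phi$ is the standard normal density, then
$$\sup_k\big|\sqrt v\,\mathrm P(X=k)-\phi\big((k-\mathbb EX)/\sqrt v\big)\big|\le C/\sqrt v .$$
Up to an integer shift, the input of a regular gene is such a sum.

In the first phase, the genes counted in Lemma 4 have $\operatorname{Var}e_i$ of order $t_0^2=(\varepsilon+\varphi)d$, and $|\mathbb Ee_i|\le|(J\mu)_i|/2+1$. Fix $0\le k\le\sqrt d$.

- If $k\le t_0$, use Lemma 4 with $t=t_0$. Each gene obtained has $\mathrm P(|e_i|\le k)\ge c(k+1)/t_0$.
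- If $k>t_0$, use it with $t=k$. Each gene obtained has $\mathrm P(|e_i|\le k)\ge c$.

In both cases the expected number of genes with $|e_i|\le k$ is at least $c(k+1)\ell^3N/d\ge3\lambda(k+1)N$.

In the second phase, (4) gives at least $N/2$ regular genes with $|(Jy_{Y^c})_i|\le C\sqrt d$ and $n_i(Y)\ge b_0d/2$. Their inputs have variance of order $d$. The expected number is then at least $c(k+1)N/\sqrt d$, which is larger still.

There are boundedly many counts, and each has variance $O(N)$ by Efron–Stein. So some realisation of the path consists entirely of $2\lambda$-fluid states. By Lemma 3, free moves lead from its first state to a state that agrees with $y$ outside $Y$, except on $\eta N$ genes.

*Writing $Y$.* Suppose the distance to $y$ is at most $bN$, with $\eta\le b\le2b_0$. By (P), all but $bN/100$ genes of $Y$ have $y_ih_i>0$. Those among them that disagree with $y$ are unstable, and one free move corrects them. The distance falls to at most $(b/100+\eta)N$. After $O(\ell)$ such moves it is at most $2\eta N$. ∎

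By Lemma 1(ii), one further move reaches $y$ exactly, at cost at most $N/d$.

## 5. Attractors induced by bidirectional links

The following is proved in the appendices.

**Proposition 5.** *Let $0<\rho<1$ and $\Sigma'<\rho/(\pi(1+\rho))$. If $\gamma>0$ is small enough and then $d$ is large enough, a typical network has at least $e^{\Sigma'N}$ $\gamma$-gapped states.*

### 5.1. Stability under noise

Call $x$ *$b$-locked* if at most $bN/10$ genes have $m_i(x)\le2\tau(b)$.

**Lemma 6.** *Let $x$ be $b$-locked, with $b\ge d^{-8}$ and $e^{-\beta\tau(b)/2}\le b/4$. From any state within $bN$ of $x$, the chain leaves this ball in one step with probability at most $e^{-\alpha^2b^2N/2}$.*

*Proof.* By (P), all but $0.11bN$ genes have $x_ih_i\ge\tau(b)/2$. The expected new distance is at most
$$(1-\alpha)bN+\alpha(0.11+0.25)bN\le(1-\alpha/2)bN .$$
Apply Hoeffding's inequality. ∎

*Proof of Theorem 2(a).* Use Proposition 5 with some $\Sigma'>\Sigma$. Take $b$ so small that $2\tau(b)\le\gamma\sqrt d/4$ and that a ball of radius $2bN$ contains at most $e^{(\Sigma'-\Sigma)N}$ states. A greedy choice gives the separated family. Its members are $b$-locked and $\tau(b)\ge c\sqrt d$, so Lemma 6 applies. ∎

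### 5.2. Barriers

Lemma 6 concerns random update times. The next lemma holds for every schedule. Call a flip *expensive* if its margin is at least $\gamma\sqrt d/10$, and put $r=\gamma/(100\sqrt d)$.

**Lemma 7.** *Let $y$ be $\gamma$-gapped. Consider a sequence of moves that starts within $\delta N$ of $y$ and contains at most $\delta N$ expensive flips. Call gene $i$* exposed *once $y_ih_i<\gamma\sqrt d/10$. Then at most $rN$ genes are ever exposed, and the sequence stays within $3\delta N$ of $y$.*

*Proof.* Suppose the number of exposed genes first exceeds $rN$ at time $t$. Let $E$ be the set exposed before time $t$, so that $|E|\le rN$.

Up to time $t$, a gene outside $E$ can leave its value in $y$ only by an expensive flip. List the changes of the genes outside $E$ in order of time, starting with the initial disagreements. The list has at most $4\delta N$ entries.

We split the list dyadically, as in the proof of the Rademacher–Menshov inequality. At each level there are $4\delta/b$ blocks of at most $\lceil bN\rceil$ entries, where $b=4\delta,2\delta,\dots$, and we stop as soon as $b\le r$. There are at most $\ell$ levels. Every initial segment of the list is a union of at most one block from each level, together with part of one smallest block.

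The net change of $\sigma$ over a block is $2v$ for some $v\in\{0,\pm1\}^N$. Call gene $i$ *bad* in any of the following cases.

1. For some block, $|(Jv)_i|\ge\gamma\sqrt d/(10\ell)$.
2. $n_i(F)\ge\gamma\sqrt d/10$, where $F$ is $E$ or the set of genes in some smallest block.
3. $y_i(Jy)_i<\gamma\sqrt d$.

Since $b\ge r/2$, (4) shows that a block of size $bN$ produces at most $Cb^2\ell^3N$ bad genes of the first kind. Summing over blocks and levels gives $C\delta^2\ell^3N=CN/(\ell\sqrt d)$.

Since $dr=\gamma\sqrt d/100$, (4) also shows that each set $F$ produces at most $Cr^2\ell N$ bad genes of the second kind. The total is at most $C\delta r\ell N$. The third kind accounts for at most $d^{-0.9}N$ genes. So fewer than $rN$ genes are bad.

Every other gene satisfies, at all times up to $t$,
$$y_ih_i\ge\tfrac12\gamma\sqrt d-\tfrac3{10}\gamma\sqrt d-2\ge\tfrac1{10}\gamma\sqrt d .$$
This contradicts the choice of $t$.

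Finally, a gene that disagrees with $y$ either did so initially, or made an expensive flip, or is exposed. There are at most $3\delta N$ such genes. ∎

*Proof of Theorem 2(b) and (c).* Expensive flips are forced, so (b) follows from Lemma 7.

Let $D(y)$ be the least cost of reaching distance $2\varepsilon N$ or more from $y$. Lemma 7 gives $D(y)\ge\gamma\sqrt d\,\delta N/10$. Flipping $\lceil2\varepsilon N\rceil$ genes with $|h_i|\le C\sqrt d$ gives $D(y)\le C\varepsilon\sqrt dN$. These imply the stated bounds on $D(y)$, and clearly $V(y,y')\ge D(y)$.

For the upper bound, take an optimal sequence and stop it when it first reaches that distance. Omit some flips from its last move, so that it ends at distance exactly $\lceil2\varepsilon N\rceil$. This does not increase the cost.

We have $\tau(3\varepsilon)=o(\sqrt d)$. By (P), the fields of all but $(0.03\varepsilon+d^{-0.9})N$ genes still point towards $y$. Hence at least $\varepsilon N$ of the flipped genes are unstable. Theorem 1, with $U$ among these genes, and the remark after its proof now lead to $y'$ at a further cost of at most $N/d$. ∎

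## 6. The steady state

### 6.1. Mixing and freezing at low temperature

*Proof of Theorem 3.* Fix $\Sigma$, and take $\gamma$, $b$ and a gapped state $y$ from Theorem 2(a).

First let $\alpha=1$. By the proof of Lemma 6, leaving the ball of radius $bN$ around $y$ requires at least $0.89bN$ genes to oppose fields of size at least $\tau(b)/2$. This has probability at most $2^Ne^{-c\beta\sqrt dN}$. There are two disjoint such balls, which gives the bound on $t_{\rm mix}$.

Now let $\alpha<1$. Write $\mathcal B$ for the ball of radius $\delta N$ around $y$, and put $\Gamma=d^{1/4}\ell^{-3}$ and $n=\lceil\beta^2\rceil$. We claim that, for large $\beta$,
$$\mathrm P^t(\sigma,\mathcal B^c)\le e^{-2\beta\Gamma N}\qquad(\sigma\in\mathcal B,\ n/2\le t\le n). \tag{7}$$

Say that an *error* occurs when a refreshed gene with $|h_i|\ge\gamma\sqrt d/10$ takes the value opposite to its field. Every expensive flip is an error. The probability of at least $\delta N/4$ errors in $t$ steps is at most
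$$\big(4en\,\delta^{-1}e^{-\beta\gamma\sqrt d/10}\big)^{\delta N/4}.$$
The probability that at least $\delta N/4$ genes are never refreshed is at most $2^Ne^{-\alpha n\delta N/8}$. Since $\delta\sqrt d=\ell\Gamma$, these two bounds sum to at most $e^{-2\beta\Gamma N}$.

Outside these events Lemma 7 applies. A gene that is refreshed, makes no error and is never exposed ends in agreement with $y$. The final distance is therefore at most $(\delta/2+r)N\le\delta N$, which proves (7).

Iterating (7) in two disjoint balls gives $t_{\rm mix}\ge e^{\beta\Gamma N}$.

For the upper bound, start from any $x$ and choose $U$ among the genes with $|h_i(x)|\le C\sqrt d$. Theorem 1 and (2), with idle moves added if necessary, give
$$\mathrm P^{T+2}(x,y)\ge q_\alpha^{\,N(T+2)}\exp(-C\beta d^{1/4}\ell^4N).$$
Doeblin's bound completes (a), since $T$ does not depend on $\beta$.

For (b), let $\mathcal X$ be the set of states that are not $10\varepsilon$-locked. By (P), $\mathcal X$ is disjoint from $\mathcal B$. For $x\in\mathcal X$ we can choose $U$ among the genes with margin at most $2\tau(10\varepsilon)$. The pulse in Theorem 1 then costs at most
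$$C\varepsilon\tau(10\varepsilon)N\le d^{1/8}\ell^7N,$$
which is much smaller than $\Gamma N$. After the pulse, $T$ free moves reach $\mathcal B$. By (2) and (7),
$$\mathrm P^n(x,\mathcal B)\ge\tfrac12q_\alpha^{\,N(T+1)}\exp(-\beta d^{1/8}\ell^7N).$$

In the steady state, the $n$-step probability flows into and out of $\mathcal B$ are equal. Hence
$$\pi(\mathcal X)\min_{x\in\mathcal X}\mathrm P^n(x,\mathcal B)\le e^{-2\beta\Gamma N},$$
and $\pi(\mathcal X)\le e^{-N}$ for large $\beta$. Lemma 6 with $b=10\varepsilon$ finishes the proof. ∎

### 6.2. Weakly bidirectional networks

*Proof of Theorem 4.* We may assume $\rho\le1/2$, and the constants $c,C$ in this proof are absolute. Put $\theta=\rho^{1/3}$. By (4) for $S$, in every state $x$ all but $\theta N$ genes have $|(Sx)_i|\le C\theta\sqrt d$. Condition on such an $S$.

*Counting nearly stable pairs.* Fix $x,x'$ at distance $pN\le N/2$. Take a gene $i$ on which they agree and for which the above bound holds in both states. Let $X$ and $X'$ be the contributions to $x_i(Ax)_i$ from the genes where $x,x'$ agree and disagree, respectively. Stability in both states requires
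$$X\ge|X'|+1-C\theta\sqrt d .$$

The variables $X,X'$ are independent and symmetric. The atoms of $X$ are at most $C/\sqrt d$, and they are at least $c/\sqrt d$ on $[-\sqrt d,\sqrt d]$. Also $\mathbb E\min(|X'|+1,\sqrt d)\ge c(\sqrt{pd}+1)$. The displayed event therefore has probability at most $\frac12-c\sqrt p-c/\sqrt d+C\theta$.

Rows of $A$ are independent. Sum over $x$, $x'$ and the set of excepted genes. For small $p,u,\theta$, the expected number of pairs at distance $pN$ in which each state has at most $uN$ unstable genes is at most
$$\exp\Big(N\big[CH_0(p+u+\theta)-c\sqrt p-c/\sqrt d\big]\Big),\qquad H_0(t)=t\log(e/t). \tag{8}$$
In a typical network the actual numbers are at most $N^3$ times this, simultaneously for all $p$ and $u$.

*Low activity grows.* Let $f(\sigma)N$ be the expected number of flips in one step from $\sigma$. Then $\sigma$ has at most $2fN/\alpha$ unstable genes. With probability at least $1-2e^{-fN/8}$, the number of flips lies in $[fN/2,2fN]$.

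Choose $f_1=f_1(\alpha)$ so small that the bracket in (8) is at most $-c/\sqrt d$ whenever
$$\theta\le f\le f_1,\qquad f/2\le p\le2f,\qquad u=4f/\alpha .$$
No such pairs exist. So if $\theta\le f(\sigma)\le f_1$, the next state has more than $4fN/\alpha$ unstable genes, except with probability $2e^{-fN/8}$. Its activity is then more than $2f$.

*High activity does not collapse.* A flip probability $p_i\le\alpha$ satisfies $\max(p_i,1-p_i)\le1-(1-\alpha)p_i$. So if $f(\sigma)\ge f_1$, every transition from $\sigma$ has probability at most $e^{-(1-\alpha)f_1N}$.

Choose $f_0\le f_1$ small, and put $\rho_0=f_0^3$. By (8) with $p=0$, at most $e^{(1-\alpha)f_1N/2}$ states have $f<f_0$.

It follows that the set $\{f\ge f_0\}$ is left with exponentially small probability at each step. It also contains all but an exponentially small fraction of the states. This proves the first assertion.

If $\rho=0$, then (8) with $p=0$ shows that $f$ is bounded below, over all states, by a positive number independent of $N$. The doubling argument brings every state into $\{f\ge f_0\}$ in a bounded time, up to an exponentially small probability. Hence $\pi(f<f_0)\le e^{-c_*N}$. ∎

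## 7. Discussion

The attractors constructed here form a star-shaped landscape, reminiscent of the trap model of glasses [15]. Leaving one of them costs $d^{1/4+o(1)}N$, after which every other one can be reached almost for free. In terms of gene regulation, a pulse on an arbitrary small set of genes can erase a cell type, and update times and tie-breaks can then select any new one. The pulse and the schedule must be tailored to the network.

For $0<\rho\le\rho_0$, $\alpha<1$, large $d$ and low temperature, Theorems 3 and 4 apply together. The dynamical cavity method takes $N\to\infty$ first, so from a uniformly random start it describes the active regime. That regime is exponentially long-lived, but it is not the steady state. At $\rho=0$ the steady state is itself active, which supports the role that [2] assigns to bidirectional links.

Several questions remain open. Our values of $d_0$ and $\beta_0$ are very large, and we have not located the freezing temperature or determined the overlap distribution. For exactly synchronous updates we obtain the attractors and slow mixing, but not the nature of the steady state. We have not treated unbalanced thresholds or multi-node interactions.

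## Appendix A. Gapped states for Gaussian couplings

Notation in the appendices is local. We follow the general route of [7, 8]: a second moment bound strengthened by concentration, and then, as in [8], a Lindeberg comparison. Two further points must be handled here. The bound has to hold for every $\rho\in(0,1)$, and Lemma 7 tolerates only a fraction $o(d^{-1/2})$ of exceptional genes.

Put $\chi=\rho/(1+\rho)\le\frac12$ and $W(g)=(1-e^{1-g/\gamma})_+^{100}$. This function is log-concave and vanishes for $g\le\gamma$. It increases to $\mathbf 1_{g>0}$ as $\gamma\downarrow0$. For a standard normal $Z$, define
$$P=\mathbb EW(Z),\qquad m=\mathbb E[ZW(Z)]/P,\qquad \Sigma_\gamma=\log(2P)+\chi m^2/2 .$$
As $\gamma\to0$ we have $P\to\frac12$, $m^2\to2/\pi$ and $\Sigma_\gamma\to\chi/\pi$.

We use a consequence of the Brascamp–Lieb variance inequality [16], applied to exponential tilts. If the density of $t$ is proportional to a normal density of variance $v$ times a log-concave function, then
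$$\mathbb Ee^{\theta(t-\mathbb Et)}\le e^{v\theta^2/2}. \tag{A.1}$$

Let $G$ be a centred Gaussian matrix with $\mathbb EG_{ij}G_{kl}=(\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk})/N$. Put $g_i=\sigma_i(G\sigma)_i$ and $\bar g=N^{-1}\sum_ig_i$. The vector $g$ has covariance $I+\rho\mathbf 1\mathbf 1^{\mathsf T}/N$. Its density relative to the standard Gaussian is therefore
$$(1+\rho)^{-1/2}e^{\chi N\bar g^2/2}. \tag{A.2}$$
Define
$$Z_*=\sum_\sigma\mathbf 1\{|\bar g-m|\le N^{-1/3}\}\prod_iW(g_i).$$
By (A.2) and Chebyshev's inequality, $\mathbb EZ_*=e^{N\Sigma_\gamma+o(N)}$.

**Lemma 8.** *For small $\gamma>0$, $\mathbb EZ_*^2\le e^{2N\Sigma_\gamma+o(N)}$.*

*Proof.* The pairs $\sigma'=\pm\sigma$ contribute at most $2\mathbb EZ_*$, which is harmless since $\Sigma_\gamma>0$. Consider a pair that agrees on $pN$ sites, with $0<p<1$ and $q=2p-1$. By a gauge transformation we may take $\sigma=\mathbf 1$.

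*Reduction to an explicit bound.* Divide the sites into the agreeing and disagreeing classes. Let $t_i$ be the sum of row $i$ over its own class, and $r_i$ the sum over the other class. The two values of $g_i$ are $t_i\pm r_i$. The vector $r$ and the restrictions of $t$ to the two classes are independent.

After standardising the coordinates of $r$, its covariance has eigenvalues $1\pm\rho$ in two directions and $1$ in all others. Its density relative to the standard Gaussian is thus at most $Ce^{\chi\zeta^2/2}$, where $\zeta$ is the coordinate along a unit vector.

Given $t$, the weight $f=\prod_iW(t_i+r_i)W(t_i-r_i)$ is even and log-concave in $r$. By Anderson's inequality [17], shifting its argument cannot increase its Gaussian mean. Under the standard Gaussian this gives $\mathbb E[fe^{\theta\zeta}]\le e^{\theta^2/2}\mathbb Ef$. Averaging over $\theta\sim\mathcal N(0,\chi)$ shows that we may treat the $r_i$ as independent, at the cost of a constant factor.

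Let $a=(a_+,a_-)$ be the averages of $t$ over the two classes, and let $w=(p,1-p)$. As in (A.2), we may treat the $t_i$ as independent if we insert the factor $e^{\chi N|a|^2/2}$. The constraints on $\bar g$ imply $|w\cdot a-m|\le N^{-1/3}$.

For standard normals $Z,Z'$ with correlation $q$, put
$$P(q)=\mathbb E[W(Z)W(Z')],\qquad m(q)=\mathbb E[ZW(Z)W(Z')]/P(q),\qquad \bar a=(m(q),m(-q)).$$
The weighted product measure has mass $P(q)^{pN}P(-q)^{(1-p)N}$. Marginals of log-concave functions are log-concave, so (A.1) applies to each $t_i$. After normalising, the Laplace transform of $a$ is therefore bounded by that of $\mathcal N(\bar a,I/N)$.

Bound the constraint by an exponential with a Lagrange multiplier, and write $e^{\chi N|a|^2/2}$ as a Gaussian average of exponentials of linear functions. The remaining expectation is then at most
$$\exp\Big(N\max_{w\cdot a=m}\big[\tfrac\chi2|a|^2-\tfrac12|a-\bar a|^2\big]+o(N)\Big),$$
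uniformly for bounded $\bar a$. Since $2\chi\le1$, we may replace $\frac12|a-\bar a|^2$ by $\chi|a-\bar a|^2$ and complete the square.

The pairs with overlap $q$ thus contribute at most $\exp(N[2\Sigma_\gamma+F_1+\chi F_2]+o(N))$. Here, with $H$ the binary entropy,
$$F_1=H(p)-\log2+p\log P(q)+(1-p)\log P(-q)-2\log P,$$
$$F_2=|\bar a|^2-m^2-\frac{(2w\cdot\bar a-m)^2}{1+q^2}.$$
Both functions are even in $q$ and vanish at $q=0$. It remains to show that the exponent never exceeds $2\Sigma_\gamma$.

*The limit $W=\mathbf 1_{g>0}$.* Put $s=\frac2\pi\arcsin q$. Then $P(q)=(1+s)/4$ and $m(q)=m(1+q)/(1+s)$. So $-F_1$ is the relative entropy of Bernoulli$(\frac{1+q}2)$ with respect to Bernoulli$(\frac{1+s}2)$, and $F_1\le0$.

For $0<s<1$, put $z=s^2$ and define $k$ by $q=s+ks(1-z)$. The function
$$\frac{\sin(\pi s/2)}s=\frac\pi2\prod_{n\ge1}\Big(1-\frac z{4n^2}\Big)$$
is convex in $z\in[0,1]$, and $-k$ is its secant slope between $z$ and $1$. Hence $\frac12\le k\le\frac\pi2-1<\frac35$.

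Put $u=4k-2k^2(1+z)$, so that $u\ge4k(1-k)\ge0.96$. Direct substitution gives
$$|\bar a|^2/m^2-1=1-uz,\qquad 2w\cdot\bar a/m-1=1+2k^2z(1-z).$$
Using $q^2\ge z$ in the last step, we obtain
$$
\begin{aligned}
(1+q^2)F_2/m^2&\le(1-uz)(1+q^2)-1-4k^2z(1-z)\\
&=z\big[(1-2k)^2+2k(1-3k)(1-z)+k^2(1-z)^2-uq^2\big]\\
&\le z\big[0.04-0.25(1-z)-0.96z\big]\le-0.21z .
\end{aligned}
$$
Thus $F_1+\chi F_2\le-cq^2$ in this limit.

*Small positive $\gamma$.* By the Hermite expansion, $P(q)$ and $P(q)m(q)$ are power series in $q$. As $\gamma\to0$ they converge uniformly on the complex disc $|q|\le\frac12$, because $W(Z)$ and $ZW(Z)$ converge in $L^2$. So on some fixed disc $|q|\le q_0$, the analytic functions $(F_1+\chi F_2)/q^2$ converge uniformly. For small $\gamma$ they are negative on $[-q_0,q_0]$.

For $|q|>q_0$, bound $W$ by $\mathbf 1_{g>0}$ before estimating the pair contribution. Only the constants $m$ and $P$ then depend on $\gamma$, and the exponent is at most $2\Sigma_\gamma-cq_0^2+o_\gamma(1)$. Summing over $q$ proves the lemma. ∎

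## Appendix B. Transfer to sparse couplings

*Proof of Proposition 5.* Fix $\gamma$ so small that Lemma 8 holds and $\Sigma_\gamma>\Sigma'$. For $z\in\{1/d,2/d\}$, define
$$Z_z=\sum_\sigma\frac{\prod_i(W(g_i)+z)}{1+e^{\chi mN(\bar g-m)}}.$$
We evaluate this for the Gaussian matrix $G$ and for $J/\sqrt d$.

For $1\le j\le4$ we have $|W^{(j)}|\le CW^{1-j/100}$. So the $j$th derivative of the logarithm of any summand, with respect to one coupling, is at most $Cd^{j/100}$ in modulus. The derivatives of $\log Z_z$ are sums of joint cumulants of these, and obey the same bounds.

*Gaussian lower bound.* By Lemma 8 and the Paley–Zygmund inequality, $Z_*\ge e^{N\Sigma_\gamma-o(N)}$ with probability $e^{-o(N)}$. Also $Z_z\ge e^{-o(N)}Z_*$. As a function of independent standard normals, $\log Z_z$ has Lipschitz constant $O(\sqrt N)$. Gaussian concentration gives
$$\mathbb E\log Z_z\ge N\Sigma_\gamma-o(N).$$

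*Gaussian upper bound.* Drop the $1$ in the denominator and use (A.2). With $\mathbb E_0$ denoting expectation over independent standard normal $g_i$,
$$\mathbb EZ_z\le2^Ne^{N\chi m^2/2}\,\mathbb E_0\Big[e^{N\chi(\bar g-m)^2/2}\prod_i(W(g_i)+z)\Big].$$
The exponential inside is the average of $\prod_ie^{\theta(g_i-m)}$ over $\theta\sim\mathcal N(0,\chi/N)$. By (A.1),
$$\mathbb E\big[(W(Z)+z)e^{\theta(Z-m)}\big]\le(P+ze^{m^2})e^{3\theta^2/4}.$$
Since $3\chi/4<1/2$, the average over $\theta$ is finite. Hence $\mathbb E\log Z_z\le N(\Sigma_\gamma+C/d)+O(1)$.

*Comparison.* Deleting the diagonal of $G$ changes $\mathbb E\log Z_z$ by $O(\sqrt N)$. The rest of $G$ is the sum of a symmetric Gaussian matrix and an independent matrix with independent entries. Their entries have the same first three moments as those of $S/\sqrt d$ and $A/\sqrt d$.

Replace the entries one at a time and expand to fourth order, as in Lindeberg's method [18]. The fourth moments sum to at most $CN/d+O(1)$. The two expectations therefore differ by at most $CNd^{-0.96}+o(N)$. In the sparse model $\operatorname{Var}\log Z_z=O(N)$, by Efron–Stein. So in a typical network
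$$|\log Z_z-N\Sigma_\gamma|\le CNd^{-0.96}\qquad(z=1/d,\ 2/d).$$

*Conclusion.* Changing $z$ from $1/d$ to $2/d$ doubles the factor of every gene with $g_i\le\gamma$, and decreases no factor. The states that are not $\gamma$-gapped therefore contribute to $Z_{1/d}$ at most
$$2^{-d^{-0.9}N}Z_{2/d}\le\tfrac12Z_{1/d}.$$
Each state has weight at most $(1+1/d)^N$. So the number of $\gamma$-gapped states is at least $\exp(N(\Sigma_\gamma-Cd^{-0.96}))$, which exceeds $e^{\Sigma'N}$ for large $d$. ∎
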